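# A One-Identity Proof of the Accuracy Estimate for SimRank Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimRank measures the similarity of nodes in a finite directed graph and is usually computed by iteration. Lizorkin, Velikhov, Grinev and Turdakov proved that, for a decay factor $0<C<1$, the scores after $k$ iterations fall short of the exact ones by at most $C^{k+1}$. They extended this estimate to iterations that discard small scores.

We derive both estimates from one exact formula for the error, the classical formula for a linear iteration. Every term in it is a discounted average of numbers with a known range, so the upper and lower bounds can be read off together. We also improve the extended estimate whenever some threshold is positive. The improved bound is attained for non-increasing thresholds of the form $C/N$ with integer $N\ge2$.

## 1. INTRODUCTION

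Many tasks in information retrieval require comparing objects by the links between them. The SimRank measure of Jeh and Widom [3] does this through a recursive system of equations. An implementation stops after finitely many iterations, so one needs to know how far its output can be from the solution.

The main theorem of Lizorkin et al. [4, Proposition 1] answers this question: the error after $k$ iterations lies between $0$ and $C^{k+1}$, and the upper bound can be reached. Its general form [4, Proposition 7] allows scores up to $\delta_m$ to be discarded on iteration $m$, at an additional error of at most $\sum_{m=1}^k C^{k-m}\delta_m$.

The original argument carries inequalities through the iterations, with a separate induction for each bound. A later proof [1] uses contraction in the maximum norm. It is shorter, but it loses the sign of the error and does not treat discarded scores. Here we carry an equality through the iterations and estimate only once, at the end. The paper provides:

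- A one-line proof of the two-sided estimate, whose formula also shows that the estimate is sharp.
- A proof of the general form by adding one term to the same formula, with no distinction between kept and discarded scores.
- A strictly smaller error bound when some threshold is positive, and graphs attaining it for the thresholds described in the abstract.

The error formula is standard in numerical analysis [10], and we do not claim it as a new technique. Our point is that it replaces all the accuracy proofs of [4]. No outside result on SimRank is used.

Sect. 2 fixes the notation and Sect. 3 proves the main estimate. Sect. 4 treats threshold sieving and computational cost. Sect. 5 compares the proof with earlier ones.

## 2. SIMRANK OVERVIEW

Let $G(V,E)$ be a directed graph with $n\ge1$ nodes, let $I(v)$ be the set of in-neighbours of $v$, and fix $0<C<1$. We work with real functions on $V\times V$, and inequalities between them are pointwise.

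Let $J(a,b)$ be $1$ if $a=b$ and $0$ otherwise. Define the linear *averaging operator* $A$ by

$$
(Af)(a,b)=\frac{1}{|I(a)|\,|I(b)|}\sum_{u\in I(a)}\sum_{v\in I(b)}f(u,v)
$$

if $a\ne b$ and both $I(a)$ and $I(b)$ are non-empty, and by $(Af)(a,b)=0$ otherwise. The *theoretical similarity* $s$ and the *iterative similarities* $R_k$ of [3, 4] are then defined by

$$
s=J+CAs, \tag{1}
$$

$$
R_k=J+CAR_{k-1}\quad(k\ge0),\qquad R_{-1}=0. \tag{2}
$$

The convention $R_{-1}=0$ produces the usual starting function $R_0=J$.

Each value of $Af$ is either zero or an average of values of $f$. Hence, for constants $\alpha\le0\le\beta$,

$$
\alpha\le f\le\beta\quad\Longrightarrow\quad\alpha\le Af\le\beta. \tag{3}
$$

The next fact says that SimRank is well defined. It is due to Jeh and Widom [3] and is quoted without proof in [4]. We prove it to keep the paper self-contained.

**Lemma 1.** *Equation (1) has exactly one solution, and $0\le s\le1$.*

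*Proof.* If $h=CAh$, then $\max|h|\le C\max|h|$ by (3), so $h=0$. The square linear system (1) therefore has exactly one solution.

This solution equals $1$ on the diagonal and $CAs$ off it. By (3), a maximum value $\beta>1$ would satisfy $\beta\le C\beta$, and a minimum value $\alpha<0$ would satisfy $\alpha\ge C\alpha$. Both are impossible. ∎

## 3. ACCURACY OF ITERATIVE SIMILARITY

The following proposition is the main theorem of [4], together with its lower bound.

**Proposition 1.** *For every $k\ge0$ and all nodes $a,b$,*

$$
0\le s(a,b)-R_k(a,b)\le C^{k+1}.
$$

*Proof.* Subtracting (2) from (1) and substituting repeatedly gives

$$
s-R_k=CA(s-R_{k-1})=\dots=C^{k+1}A^{k+1}s, \tag{4}
$$

and $0\le A^{k+1}s\le1$ by (3), because $0\le s\le1$. ∎

In words, the error is the similarity function itself, averaged and discounted $k+1$ times.

**Note 1.** *The upper bound is attained for every $k$ and $C$.*

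We use the graph of [4, Note 1]. It consists of two otherwise disjoint directed paths of length $k+1$ that leave a node $d$ and end at $a$ and $b$. Each application of $A$ moves one step back along both paths. Thus $(A^{k+1}s)(a,b)=s(d,d)=1$, and (4) gives the error $C^{k+1}$.

## 4. ACCURACY AND COST OF THE OPTIMIZED COMPUTATION

The algorithm of [4] uses three optimizations. Selecting essential node pairs and storing partial sums only skip or reorder work. Threshold sieving changes the output, so it needs its own estimate.

### 4.1 Threshold Sieving

Choose thresholds $\delta_1,\delta_2,\ldots\ge0$. We write $S_k$ for the *threshold-sieved similarity*, denoted $R_k^{\delta_k}$ in [4]. It starts from $S_0=J$. For $k\ge1$, form

$$
X_k=J+CAS_{k-1}.
$$

A pair $a\ne b$ is *discarded* on iteration $k$ if $X_k(a,b)\le\delta_k$ and $S_{k-1}(a,b)=0$. Set $S_k=0$ on discarded pairs and $S_k=X_k$ on all others. All these functions are non-negative, so the discarded part $D_k=X_k-S_k$ satisfies

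$$
0\le D_k\le\delta_k. \tag{5}
$$

The next statement comprises inequality (18) and Propositions 6 and 7 of [4].

**Proposition 2.** *Let $\Delta_k=\sum_{m=1}^kC^{k-m}\delta_m$ and $\varepsilon_k=C^{k+1}+\Delta_k$. For every $k\ge0$,*

$$
0\le R_k-S_k\le\Delta_k\qquad\text{and}\qquad 0\le s-S_k\le\varepsilon_k.
$$

*Proof.* The subtraction that gave (4) now gives $s-S_k=CA(s-S_{k-1})+D_k$ for $k\ge1$. Since $s-S_0=CAs$,

$$
s-S_k=C^{k+1}A^{k+1}s+\sum_{m=1}^kC^{k-m}A^{k-m}D_m. \tag{6}
$$

By (4), the first term is $s-R_k$, which lies in $[0,C^{k+1}]$. The sum is therefore $R_k-S_k$, and it lies in $[0,\Delta_k]$ by (3) and (5). ∎

The proof uses nothing about the sieve except (5). It applies equally to any rule that lowers scores by at most $\delta_k$, such as rounding down. The ranking guarantee of [4] follows at once, and zero thresholds give its version for $R_k$.

**Corollary 1.** *If $s(a,b)>s(a,d)+\varepsilon_k$, then $S_k(a,b)>S_k(a,d)$.*

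*Proof.* $S_k(a,b)\ge s(a,b)-\varepsilon_k>s(a,d)\ge S_k(a,d)$. ∎

### 4.2 A Sharper Estimate for Sieving

All the accuracy estimates of [4] are now proved. This subsection is an addition on which the preceding proofs do not depend. It shows that, with a positive threshold, the terms of (6) cannot all be at their maximum together.

Since $S_{k-1}\le s\le1$, the off-diagonal values of $X_k$ are at most $C$. A threshold above $C$ thus acts exactly as the threshold $C$, and we may replace it by $C$. This replacement can only decrease $\varepsilon_k$.

**Proposition 3.** *Let $0\le\delta_m\le C$ for all $m$, and define*

$$
\eta_0=C,\qquad \eta_k=C\eta_{k-1}+\delta_k(1-\eta_{k-1}).
$$

*Then $s-S_k\le\eta_k(1-S_k)\le\eta_k$ for every $k\ge0$. If one of $\delta_1,\dots,\delta_k$ is positive, then $\eta_k<\varepsilon_k$.*

*Proof.* The recurrence gives $0<\eta_k\le C$, so the second inequality follows from $S_k\ge0$. We prove the first by induction. Both sides vanish on the diagonal, and for $k=0$ the claim off the diagonal is $CAs\le C$.

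Let $k\ge1$, $a\ne b$ and $x=X_k(a,b)\in[0,C]$. The operator $A$ is linear and preserves inequalities, so

$$
s(a,b)-x=C\,\bigl(A(s-S_{k-1})\bigr)(a,b)\le C\eta_{k-1}\bigl(A(1-S_{k-1})\bigr)(a,b)\le\eta_{k-1}(C-x).
$$

If the pair is kept, then $S_k(a,b)=x$, and $\eta_{k-1}(C-x)\le C\eta_{k-1}(1-x)\le\eta_k(1-x)$. If it is discarded, then $S_k(a,b)=0$ and $x\le\delta_k$, so $s(a,b)\le C\eta_{k-1}+x(1-\eta_{k-1})\le\eta_k$. This completes the induction.

Finally, $\varepsilon_0=C$ and $\varepsilon_k=C\varepsilon_{k-1}+\delta_k$. Hence $\varepsilon_k-\eta_k=\sum_{m=1}^kC^{k-m}\delta_m\eta_{m-1}$, which proves the last claim. ∎

**Note 2.** *Suppose $\delta_m=C/N_m$ for integers $2\le N_1\le\dots\le N_k$. Then the error $\eta_k$ is attained on some graph.*

Take distinct nodes $d,b_0,\dots,b_k$ and disjoint sets $L_0,\dots,L_k$ of further nodes, with $|L_{m-1}|=N_m-1$ for $1\le m\le k$ and $|L_k|=1$. The node $d$ has no in-neighbours, and it is the only in-neighbour of $b_0$ and of each node in $L_0$. For $m\ge1$ and $a\in L_m$, put

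$$
I(b_m)=\{b_{m-1}\},\qquad I(a)=\{b_{m-1}\}\cup L_{m-1}.
$$

For $a\in L_0$ we have $s(a,b_0)=C=\eta_0$. By induction on $m$, for $a\in L_m$,

$$
s(a,b_m)=\frac{C}{N_m}\bigl(1+(N_m-1)\eta_{m-1}\bigr)=\eta_m.
$$

On the other hand, $S_j(a,b_m)=0$ whenever $a\in L_m$ and $j\le m$. This is clear for $j=0$. If it holds for $j-1$, then for $m\ge j$ we have $S_{j-1}(a,b_m)=0$ and $X_j(a,b_m)=C/N_m\le\delta_j$, so the pair is discarded. For $a\in L_k$, the error at $(a,b_k)$ after $k$ iterations is therefore exactly $\eta_k$.

As an illustration, the Wikipedia experiment in [4] uses $C=0.6$, $k=5$ and $\Delta_5=0.05$. With the thresholds $\delta_m=0.01/C^{5-m}$ given by [4, (21)], the guarantee improves from $\varepsilon_5\approx0.097$ to $\eta_5\approx0.081$.

### 4.3 Cost of a Desired Accuracy

For completeness we derive the cubic running time. The argument is the partial sums technique of [4, 5], unchanged.

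**Corollary 2.** *For $0<\varepsilon<1$, all SimRank scores can be computed to accuracy $\varepsilon$ in $O(n^3\lceil\log_C\varepsilon\rceil)$ arithmetic operations.*

*Proof.* By Proposition 1, $\lceil\log_C\varepsilon\rceil-1$ iterations suffice. To evaluate $Af$, fix $a$ and tabulate $p(v)=\sum_{u\in I(a)}f(u,v)$ for all $v$. For each $b$, the double sum in $(Af)(a,b)$ equals $\sum_{v\in I(b)}p(v)$. Both stages cost $O(n^2)$ for one $a$, so an iteration costs $O(n^3)$. ∎

Sieving adds $O(n^2)$ comparisons to an iteration and leaves its cubic bound intact.

## 5. RELATED WORK

We discuss the three earlier routes to the bound $C^{k+1}$ that we know, and then the sources of our tools.

Lizorkin et al. [4] prove the upper bound by induction on expanded double sums, with separate treatment of the special pairs and the base case. They take $R_k\le s$ from [3]. A second induction, which they leave to the reader, gives $S_k\le R_k$. A third, split by whether a sieved score is zero, gives $R_k-S_k\le\Delta_k$. In (6), these four inequalities are just the ranges of two terms.

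Berezin et al. [1, Propositions 1–3] give the closest and simplest earlier proof known to us. They write SimRank in a matrix form equivalent to (1), which also appears in Oseledets et al. [7]. They show that averaging does not increase the maximum norm, deduce that the iteration contracts, and conclude that $\|s-R_k\|\le C^{k+1}$. The last step also needs the initial estimate $\|s-R_0\|\le C$.

Our proof rests on the same averaging fact. It drops the contraction lemma and the initial estimate, and it needs no further argument for the sign of the error, which a norm cannot supply. The sign matters in Corollary 1, where a bound on the absolute error alone would require twice the gap. For the unsieved upper bound by itself, the saving over [1] is small, since that proof is already short. The larger saving is for the full two-sided theorem with sieving.

Tian and Xiao [9, (4)] obtain $C^{k+1}$ as a bound on the tail of $\mathbb E[C^\tau]$, where $\tau$ is the first meeting time of two reverse random walks. That step is immediate. To deduce Proposition 1 from it, however, one must prove the representation $s=\mathbb E[C^\tau]$ of [3] and identify $R_k$ with the truncated expectation. Identity (4) uses the defining equations directly.

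Identity (4) is an instance of the error formula for stationary linear iterations; see Varga [10]. Expanding the final error into discounted per-step errors, as in (6), is familiar from approximate value iteration; see Munos [6] and Farahmand et al. [2]. Proposition 3 is related in spirit to the sound value iteration of Quatmann and Katoen [8], which bounds the error through the probability mass not yet resolved. Zhang et al. [11] also study tighter accuracy bounds for SimRank iteration. We do not know an earlier statement of Proposition 3 or Note 2.

## 6. CONCLUSION

The error of the $k$-th SimRank iterate is exactly $C^{k+1}A^{k+1}s$, and sieving adds one averaged and discounted term per iteration. Because averaging preserves intervals containing zero, this yields all the accuracy estimates of [4] with their original constants. When a threshold is positive, the combined bound $\varepsilon_k$ can be lowered to $\eta_k$. We have shown that $\eta_k$ is optimal for the thresholds of Note 2, and have not determined the exact worst case for arbitrary thresholds.
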